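# THE MINIMAX RATE OF ACTIVE LEARNING FOR TWO-LAYER PERCEPTRONS WITH UNRESTRICTED HIDDEN WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression with Gaussian noise when the learner may choose its $T$ inputs and the loss is the Kullback-Leibler divergence under an unknown input density $q$. In regular models the choice of the inputs changes only the coefficient of $1/T$ in the risk. We show that it changes the minimax rate for the two-layer logistic perceptron with a fixed number $k\ge2$ of hidden units, bounded output weights and unrestricted hidden weights. Suppose that $q$ is a density on the unit cube with a given bound, and that inputs may be chosen in a neighbourhood of the cube. Then the minimax risk has order $\log T/T$ for non-adaptive designs and order $\log\log T/T$ for active learning. Two stages attain the latter rate, and no sequential design improves on it. Without the bound on $q$ the same holds for scalar inputs, whereas in two or more dimensions active learning has the passive rate. For scalar inputs the upper bound holds for every uniformly bounded model definable in an o-minimal structure, which includes networks of any depth.

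*Key words and phrases:* Active learning, Kullback-Leibler divergence, minimax risk, singular model, two-stage sampling.

## 1. Introduction

A system returns $y=f(x)+\varepsilon$ at the input $x\in\mathcal X\subset\mathrm R^d$. The errors are independent and normal with known variance, which we scale to 1. The function $f$ belongs to a model $\mathcal F$. For an estimate $\hat f$, which need not belong to $\mathcal F$, the Kullback-Leibler loss is

$$KL(f,\hat f\mid q)=\frac12\|\hat f-f\|_q^2=\frac12\int(\hat f-f)^2q\,dx,$$

where $q$ is an unknown density on $[0,1]^d$. The learner makes $T$ observations. For each of them it either draws the input from $q$ or chooses it in $\mathcal X$, possibly at random. The region $\mathcal X$ is a box, bounded or not, which contains $[-\delta,1+\delta]^d$ for some $\delta>0$.

Kanamori (2002) studied this kind of problem at a parameter with non-singular Fisher information. Passive learning then has risk about $\dim\Theta/2T$, and his two-stage algorithm attains the best coefficient of $1/T$ offered by a given family of input distributions. His first example is the two-layer perceptron. In that model the information degenerates when units vanish or merge, so the expansion is not uniform over the systems that the learner may meet. We ask what active learning achieves uniformly over the model, and whether two stages still suffice.

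A design is *non-adaptive* if its inputs do not depend on any output. Passive learning is a special case. A *two-stage* design consists of a non-adaptive batch and a second batch whose inputs may depend on the first. In a *sequential* design each input may depend on all earlier data. For each kind of design we study

$$\inf_{\text{design},\,\hat f}\ \sup_{f\in\mathcal F,\ q\in\mathcal Q}\mathrm E\{KL(f,\hat f\mid q)\}.\tag{1.1}$$

Let $\mathcal Q_b$ be the set of densities bounded by $b\ge1$, and let $\mathcal Q_\infty$ be the set of all densities. For the perceptron described in the abstract we prove that (1.1) has the following orders. The constants depend on the model, on $\delta$ and on $b$.

| Input densities | Non-adaptive | Two-stage or sequential |
|---|---|---|
| $\mathcal Q_b$, any $d$ | $\log T/T$ | $\log\log T/T$ |
| $\mathcal Q_\infty$, $d=1$ | $\log T/T$ | $\log\log T/T$ |
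| $\mathcal Q_\infty$, $d\ge2$ | $\log T/T$ | $\log T/T$ |

The non-adaptive column follows from standard arguments. The last column is the contribution of this paper.

For regular models Chaudhuri *et al.* (2015) gave a finite-sample analysis of two-stage active learning. Fukumizu (1996) treated degenerate information in perceptrons by combining active learning with model selection. Under passive sampling, redundant hidden units make the likelihood ratio statistic grow at least like $\log T$ (Fukumizu (2003)). For a fixed system and a compact parameter set, Bayes prediction has risk of order $1/T$ even at a singularity (Watanabe (2009)). These results do not determine the minimax risk of active learning.

Adaptive sampling is known to remove logarithmic factors in the search for sparse signals (Haupt *et al.* (2011)), including intervals of known length (Castro and Tánczos (2015)). It also speeds up the estimation of jumps (Castro *et al.* (2005), Lan *et al.* (2009)). We borrow from these papers the idea of screening first and then resampling a small region. The lower bound of Arias-Castro *et al.* (2013) for adaptive sensing has the parametric order. Ours exceeds that order because the width of a narrow signal is unknown as well as its location. An iterated logarithm also occurs, for a different reason, in the passive estimation of monotone step functions (Gao *et al.* (2020)). For chosen inputs in classification see Wang and Dughmi (2026).

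Section 2 gives the assumptions and two lemmas on fixed input distributions. Section 3 describes the algorithms, and Section 4 states the lower bounds. Examples are in Section 5. The proofs are collected in the Appendix.

## 2. Fixed distributions of the inputs

We use three conditions on the model. Each result says which of them it needs.

**(T)** $\mathcal F=\{f_\theta:\theta\in\Theta\}$ has a finite-dimensional parameter and satisfies $|f_\theta|\le A$ on $\mathcal X$. The map $(x,\theta)\mapsto f_\theta(x)$ is definable in an o-minimal expansion of the real field.

**(R)** Every $f\in\mathcal F$ is a sum of $k$ ridge functions, that is, functions of the form $x\mapsto\varphi(\langle w,x\rangle)$.

A *bump* of height $h$ on a slab $\{a<\langle w,x\rangle<a'\}$ is a measurable function with values in $[0,h]$ which vanishes off the slab and is at least $h/2$ on its middle third.

**(B)** $0\in\mathcal F$, and there is $h_*>0$ with the following property. For every slab, every $0<h\le h_*$ and every $\eta>0$, some bump of height $h$ on the slab is within $\eta$ of a member of $\mathcal F$, uniformly on $\mathcal X$.

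Definability holds for every function built by finitely many arithmetic operations, exponentials, logarithms and comparisons (Wilkie (1996)). We need the following consequences (van den Dries (1998), Chapters 3 and 5).

* A definable family of sets has finite VC dimension. In particular $\mathcal F$ is a VC-subgraph class.
* The sets in a definable family of subsets of a line have a bounded number of components.
* If $d=1$, there is $m$ such that for each $g\in\mathcal F\cup(\mathcal F-\mathcal F)$ the domain splits into at most $m$ intervals on which $g$ is monotone and does not change sign.

A VC-subgraph class with envelope $F$ satisfies

$$N(\epsilon,L^2(\mu))\le(2+\|F\|_\mu/\epsilon)^{C}\tag{2.1}$$

for every finite measure $\mu$. Here $N$ is the covering number and $C$ depends only on the VC index (van der Vaart and Wellner (1996), Theorem 2.6.7).

We write $[t]_a=\max\{-a,\min(t,a)\}$. Applying a fixed non-decreasing map to the function values at each $x$ does not increase the VC index. This covers subtraction of a fixed function, clipping, and multiplication by a fixed indicator. The letters $c,C$ denote positive constants that do not depend on $T$, $f$ or $q$. Nets and minimizers are chosen measurably.

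Given $n\ge2$ observations and a class $\mathcal H$, define the estimator $\mathrm{LS}(\mathcal H)$ as follows. Take a smallest $n^{-1/2}$-net of $\mathcal H$ in the empirical $L^2$ norm of the first $\lfloor n/2\rfloor$ inputs. Return the member of the net with the least squared error on the remaining data. The next lemma is standard.

LEMMA 2.1. *Let the inputs be independent with law $\mu$, and let the regression function satisfy $|g|\le2A$. Let $\mathcal H$ be a VC-subgraph class bounded by $\tau\le2A$. For $h_0\in\mathcal H$ and $r>0$, with probability at least $1-2e^{-r}-1/n$,*

$$\|\mathrm{LS}(\mathcal H)-g\|_\mu^2\le C\left\{\|h_0-g\|_\mu^2+\frac{\log(2+\tau\sqrt n)+r}{n}\right\}.$$

*Hence the same bound, with $r=1$, holds in expectation. The constant depends only on $A$ and the VC index.*

With $\tau=A$ we see that under (T) passive learning has risk $O(\log T/T)$ uniformly in $q$. If $\tau\sqrt n$ is only a power of $\log n$, the logarithm becomes $\log\log n$. So the loss of passive learning comes from tall and narrow errors. The algorithm of Section 3 locates these and resamples them.

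The second lemma reduces several input variables to one.

LEMMA 2.2. *Under* (T) *and* (R) *there are finitely many line segments $\ell_1,\dots,\ell_s\subset[-\delta,1+\delta]^d$ such that*

$$\int_{[0,1]^d}(f-f')^2dx\le C\sum_{i=1}^s\int_{\ell_i}(f-f')^2\qquad\text{for all }f,f'\in\mathcal F.$$

The segments do not depend on $f$ or $f'$. The directions of the units may be arbitrarily close, and their slopes arbitrarily large. Queries along lines were used by Chen *et al.* (2021) to learn ReLU networks from exact values. Our proof uses the classical difference identity for ridge functions (see Buhmann and Pinkus (1999)).

## 3. Active learning algorithms

First let $d=1$ and let $T$ be large. Put

$$n=\lfloor T/4\rfloor,\quad L=\log n,\quad\tau=L^3/\sqrt n,\quad S=n/L^4,\quad K=C_*\log L,$$

where $C_*$ is a sufficiently large constant depending on the model. Let $s$ range over the powers of two in $[1,S]$, and let $v$ range over the multiples of $s$ in $[0,n]$. For $1\le i\le n$ define

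$$F_{s,v}(i)=\left(\frac{3L^2}{s+|i-v|}\right)^{1/2}1\{|i-v|\le2S\}.$$

Step 2 below is a multiscale scan in the spirit of Dümbgen and Spokoiny (2001), with templates taken from the model.

**Scan**

*Step 1.* Draw $3n$ inputs from $q$, observe the outputs, and divide the data into three batches of size $n$. Compute $f_0=\mathrm{LS}(\mathcal F)$ from the first batch.

*Step 2.* Order the second batch as $x_1<\dots<x_n$, and put $r_i=y_i-f_0(x_i)$. For each pair $(s,v)$ take a smallest $1/L$-net, in the Euclidean norm, of the set

$$\left\{\big([f'(x_i)-f_0(x_i)]_{F_{s,v}(i)}\big)_{i\le n}:f'\in\mathcal F\right\}.$$

Flag the pair if $\langle r,t\rangle>\sqrt K\,|t|$ for some $t$ in its net. Let $I$ be the set of indices $i$ such that $|i-v|\le3s$ for some flagged pair. Put $D=\bigcup_{i\in I}(x_{i-1},x_i]$, where $x_0=-\infty$.

*Step 3.* If $I\ne\emptyset$, choose $n$ inputs independently and uniformly from $\{x_i:i\in I\}$. Observe new outputs there, and compute $f_1=\mathrm{LS}(\mathcal F)$ from them.

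*Step 4.* From the third batch, with responses $y-f_0(x)$, compute $\hat h=\mathrm{LS}(\mathcal H)$ for

$$\mathcal H=\{1_{D^c}[f'-f_0]_\tau:f'\in\mathcal F\}.$$

Return $\hat f=f_0+\hat h$ on $D^c$, and $\hat f=f_1(x_i)$ on $(x_{i-1},x_i]$ for $i\in I$.

Only Step 3 uses chosen inputs, so this is a two-stage design.

THEOREM 3.1. *Suppose that $d=1$ and that* (T) *holds. For all large $T$,* Scan *satisfies*

$$\sup_{f\in\mathcal F,\ q\in\mathcal Q_\infty}\mathrm E\{KL(f,\hat f\mid q)\}\le C\,\frac{\log\log T}{T}.$$

The proof is in the Appendix.

For general $d$, let $\Gamma:[0,1]\to\mathcal X$ be a piecewise affine map that runs through the segments of Lemma 2.2 at constant speed. The model $\mathcal F\circ\Gamma$ has a scalar input and satisfies (T).

**Line-Scan**

*Step 1.* Run Scan for the model $\mathcal F\circ\Gamma$, with the uniform density on $[0,1]$ in place of $q$. An observation at $t$ is made at the input $\Gamma(t)$. Call the result $\tilde f$.

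*Step 2.* Return an $\hat f\in\mathcal F$ that minimizes $\int_0^1(\hat f\circ\Gamma-\tilde f)^2$ to within $1/T$.

THEOREM 3.2. *Suppose that* (T) *and* (R) *hold, with $d$ arbitrary. For all large $T$,* Line-Scan *satisfies*

$$\sup_{f\in\mathcal F,\ q\in\mathcal Q_b}\mathrm E\{KL(f,\hat f\mid q)\}\le Cb\,\frac{\log\log T}{T}.$$

Indeed, Theorem 3.1 and the triangle inequality give $\mathrm E\int_0^1((\hat f-f)\circ\Gamma)^2\le C\log\log T/T$. Lemma 2.2 and $q\le b$ then give the assertion.

## 4. Lower bounds

The following bounds hold for all estimators, even when $q$ is known.

THEOREM 4.1. *Suppose that* (B) *holds and that $q$ is uniform on $[0,1]^d$. For all large $T$:*

(i) *every sequential design has $\sup_f\mathrm E\{KL(f,\hat f\mid q)\}\ge c\log\log T/T$;*

(ii) *every non-adaptive design has $\sup_f\mathrm E\{KL(f,\hat f\mid q)\}\ge c\log T/T$.*

Part (i) rests on a bump whose width takes one of about $\log T$ values. If its squared norm is a small multiple of $\log\log T/T$, the evidence for the different widths averages out at most locations. The learner then has no indication of where to concentrate.

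THEOREM 4.2. *Suppose that* (B) *holds and that $d\ge2$. For all large $T$ there is a density $q$, depending on $T$, for which every sequential design has*

$$\sup_{f\in\mathcal F}\mathrm E\{KL(f,\hat f\mid q)\}\ge c\,\frac{\log T}{T}.$$

Here $q$ is concentrated near a planar grid, and the bump follows a line through grid points. To profit from adaptation, the learner must repeat inputs a number of times matched to the height of the bump. Different heights need different numbers of repetitions, and the budget cannot cover them all.

Together with Lemma 2.1, the four theorems give the following.

COROLLARY 4.1. *Under* (T) *and* (B)*, the second and third rows of the table in Section 1 give the exact order of* (1.1)*. If* (R) *also holds, so does the first row.*

## 5. Examples

*Example 1.* (Two-layer perceptrons) Let $u(t)=1/(1+e^{-t})$. Fix $k\ge2$ and $A_0>0$, and put

$$\mathcal F=\left\{\sum_{i=1}^ka_iu(\langle w_i,x\rangle+b_i):|a_i|\le A_0,\ w_i\in\mathrm R^d,\ b_i\in\mathrm R\right\}.$$

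Conditions (T) and (R) are clear. Let $\{\alpha\le\langle w,x\rangle\le\alpha'\}$ be the middle half of a slab. The function

$$h\{u(\beta(\langle w,x\rangle-\alpha))-u(\beta(\langle w,x\rangle-\alpha'))\}$$

has values in $[0,h]$. As $\beta\to\infty$ it tends uniformly to $h$ on the middle third and to 0 off the slab. So (B) holds and the whole table applies. The network simulated by Kanamori (2002) has $d=1$ and $k=3$.

*Example 2.* (Other models with a scalar input) Theorem 3.1 applies to a network of any fixed architecture with logistic, tanh, Gaussian, ReLU or threshold units, provided its output is uniformly bounded. It also applies to uniformly bounded piecewise polynomials of fixed degree with a fixed number of free break points, at which jumps are allowed. With at least two break points these satisfy (B). Their minimax risk therefore has order $\log\log T/T$ for active learning and $\log T/T$ for non-adaptive designs.

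## 6. Conclusion

For two-layer perceptrons with unrestricted hidden weights and a bounded input density, active learning improves the minimax rate. It does not reach the rate $1/T$ of regular models. Two-stage sampling remains optimal in order. If the density may be arbitrarily concentrated, the improvement survives exactly when the input is scalar.

We have not determined the constants or their dependence on the number of units, and we make no claim about computing time. The rate for deeper networks with $d\ge2$ and a bounded density remains open. Under (T) and (B) it lies between $\log\log T/T$ and $\log T/T$.

## Appendix: Proofs

### A.1 Proof of Lemma 2.1

By (2.1) the net has $M\le(2+\tau\sqrt n)^C$ members. Let $\mu_n$ be the empirical law of the first half of the inputs. Consider the sets $G=\{|h-h_0|>2\tau2^{-i}\}$, where $h\in\mathcal H$ and $1\le i\le\lceil\log_2n\rceil$. For each $i$ they form a VC class. By the relative deviation inequality (Boucheron *et al.* (2005), Theorem 5.1), with probability at least $1-1/n$ they all satisfy

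$$\mu(G)\le2\mu_n(G)+C\log n/n.$$

Multiply by $\tau^24^{-i}$ and sum over $i$. It follows that the net point $h_1$ nearest to $h_0$ satisfies

$$\|h_1-h_0\|_\mu^2\le C(1+\tau^2\log n)/n\le C\log(2+\tau\sqrt n)/n.$$

The last step is checked separately for $\tau\le n^{-1/4}$ and for $\tau>n^{-1/4}$.

On the second half put $Z(h)=\sum\{(y_i-h(x_i))^2-\varepsilon_i^2\}$. Integrating out the normal errors and using $|h-g|\le4A$, we get

$$\mathrm Ee^{-Z(h)/4}\le e^{-cn\|h-g\|_\mu^2},\qquad\mathrm Ee^{Z(h)/4}\le e^{Cn\|h-g\|_\mu^2}.$$

By Markov's inequality and a union bound, with probability at least $1-2e^{-r}$ the minimizer $\hat h$ satisfies

$$cn\|\hat h-g\|_\mu^2-\log M-r\le Z(\hat h)/4\le Z(h_1)/4\le Cn\|h_1-g\|_\mu^2+r.$$

This proves the tail bound. The bound in expectation follows because the loss is bounded. ∎

### A.2 Proof of Lemma 2.2

The case $d=1$ is trivial, so let $d\ge2$. Put $N=2k$, $X=[0,1]^d$ and $X'=[-\delta,1+\delta]^d$. A function $g\in\mathcal F-\mathcal F$ is a sum of $N$ ridge functions with unit directions $w_1,\dots,w_N$.

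Fix a set $E$ of $N(d-1)+1$ unit vectors, any $d$ of which are linearly independent. Each $w_i^\perp$ contains at most $d-1$ of them. By compactness there is $\gamma\in(0,1]$, independent of the $w_i$, such that some $e\in E$ has $|\langle w_i,e\rangle|\ge\gamma$ for all $i$.

For $y\in e^\perp$ with $|y|\le\rho:=\gamma\delta/(2N)$, put

$$v_i=y-\frac{\langle w_i,y\rangle}{\langle w_i,e\rangle}e,\qquad v_U=\sum_{i\in U}v_i\quad(U\subset\{1,\dots,N\}).$$

Then $|v_U|\le\delta$ and $v_i\perp w_i$. Differencing along $v_i$ annihilates the $i$th ridge function, so

$$g(x)=\sum_{U\ne\emptyset}(-1)^{|U|+1}g(x+v_U),\qquad x\in X.\tag{A.1}$$

Fix $\lambda>0$. For $z\in e^\perp$ define

$$\alpha(z)=\text{length}\{x\in(z+\mathrm Re)\cap X:|g(x)|>2^N\lambda\},$$
$$\beta(z)=\text{length}\{x\in(z+\mathrm Re)\cap X':|g(x)|>\lambda\}.$$

Translation by $v_U$ carries the line $z+\mathrm Re$ onto $z+|U|y+\mathrm Re$. Hence (A.1) gives

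$$\alpha(z)\le2^N\max_{1\le j\le N}\beta(z+jy)\qquad(|y|\le\rho).\tag{A.2}$$

Let $V$ be the volume of $\{x\in X:|g(x)|>2^N\lambda\}$. By Fubini's theorem $\alpha(z)\ge cV$ for some $z$. For this $z$, some one value of $j$ attains the maximum in (A.2) for at least a fraction $1/N$ of the vectors $y$. Thus, if $V>0$, the set $\{z':\beta(z')\ge c2^{-N}V\}$ has $(d-1)$-dimensional volume at least $c'$. The constant $c'>0$ does not depend on $g$ or $\lambda$.

The set measured by $\beta(z)$ is a union of a bounded number of intervals with definable end points. So $\beta(z)$ is definable jointly in $z$, $\lambda$ and the parameters of $g$. Therefore the sets $\{\beta\ge t\}$, indexed by $g$, $\lambda$ and $t>0$, form a VC class. They all lie in the projection of $X'$ onto $e^\perp$. By the uniform law of large numbers there is a finite set $Z_e\subset e^\perp$ that meets every such set of volume at least $c'$.

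Take the segments $(z+\mathrm Re)\cap X'$ with $e\in E$ and $z\in Z_e$. We have shown that, for all $g$ and $\lambda$,

$$\text{vol}\{x\in X:|g(x)|>2^N\lambda\}\le C\sum_i\text{length}\{x\in\ell_i:|g(x)|>\lambda\}.$$

Multiply by $\lambda$ and integrate over $\lambda>0$. ∎

### A.3 Proof of Theorem 3.1

Put $g=f-f_0$ and $g_i=g(x_i)$. Let $\mathcal E$ be the event that

$$n\|g\|_q^2\le L^2,\qquad\sum_ig_i^2\le L^2,\qquad\max_i\int_{x_{i-1}}^{x_i}q\le3L/n.$$

Then $\mathrm P(\mathcal E^c)\le C/n$. For the first inequality use Lemma 2.1 with $r=L$, which gives the stronger bound $n\|g\|_q^2\le CL$. The second then follows from Bernstein's inequality. The third holds because each integral has the Beta$(1,n)$ law.

The loss is bounded, so we may restrict attention to $\mathcal E$. This event does not involve the errors of the second batch.

Since $|F_{s,v}|^2\le CL^3$, each net in Step 2 has at most $L^{C_1}$ members by (2.1). We take $C_*$ so large that

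$$L^{C_1}\exp\{-(\sqrt K-1)^2/2\}\le L^{-3}.\tag{A.3}$$

*The size of $I$.* Call a pair $(s,v)$ quiet if $\sum_{|i-v|\le2S}g_i^2\le1$. For such a pair and any non-zero $t$ in its net, $\langle r,t\rangle/|t|$ is conditionally normal with variance 1 and mean at most 1. By (A.3) the pair is flagged with probability at most $L^{-3}$. So the expected number of indices contributed by quiet pairs is at most

$$\sum_s(n/s+1)(6s+1)L^{-3}\le Cn/L^2.$$

An index $i$ contributed by any other pair has $\sum_{|j-i|\le5S}g_j^2>1$. On $\mathcal E$ there are at most $(10S+1)L^2$ such indices. Hence

$$\mathrm E\{|I|1_{\mathcal E}\}\le Cn/L^2.\tag{A.4}$$

*The loss on $D$.* By Lemma 2.1, the conditional mean of $\sum_{i\in I}(f_1-f)^2(x_i)$ is at most $C|I|L/n$. Each gap has mass at most $3L/n$. So by (A.4) these errors contribute at most $C/n$ to the risk.

There remains the interpolation error $\sum_i\int_{x_{i-1}}^{x_i}(f-f(x_i))^2q$. Add an independent test input to $x_1,\dots,x_n$. The squared increments of $f$ between neighbours among these $n+1$ points have a bounded sum, because $f$ is bounded and has at most $m$ monotone pieces. By exchangeability the interpolation error has mean at most $C/(n+1)$.

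*The loss on $D^c$.* All members of $\mathcal H$ vanish on $D$, so the responses in $D$ do not affect $\hat h$. We may therefore apply Lemma 2.1, conditionally on the first two batches, with regression function $g1_{D^c}$ and $h_0=1_{D^c}[g]_\tau$. The conditional risk on $D^c$ is at most $C(W+\log L)/n$, where

$$W=n\int_{D^c\cap\{|g|>\tau\}}g^2q.$$

On $\mathcal E$ we have $W\le L^2$. So the theorem follows from

$$\mathrm P(\mathcal E,\ W>40mK)\le CL^{-2}.\tag{A.5}$$

*Proof of* (A.5). Call $\sum_{x_i\in G}g_i^2$ the empirical energy of a set $G$. The set $\{|g|>\tau\}$ is a union of at most $m$ intervals on which $|g|$ is monotone. Let $G$ be one of them. We claim that on $\mathcal E$, with conditional probability at least $1-L^{-3}$, the set $G\setminus D$ is covered by two intervals, each of empirical energy at most $4K$.

We may assume that $G$ has empirical energy above $4K$. The indices of its sample points form a run of length at most $L^2/\tau^2=S$. Traverse the run from the end where $|g|$ is smallest. Stop at the first index $i_*$ at which the accumulated sum of $g_i^2$ exceeds $4K$. Let $s$ be the power of two with

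$$s\le L^2/g_{i_*}^2<2s.$$

Then $1\le s\le S$. Let $v$ be the largest multiple of $s$ not exceeding $i_*$.

The indices from $i_*$ to the high end of the run have $g_i^2\ge g_{i_*}^2$, so there are fewer than $2s$ of them. If $(s,v)$ is flagged, they all belong to $I$. What is left of $G$ then lies in two intervals. One is at the low end and has empirical energy at most $4K$. The other is at the high end and contains no sample point. So it suffices to show that $(s,v)$ is flagged with probability at least $1-L^{-3}$.

For a traversed index $i$, monotonicity gives $g_i^2\le L^2/s$ and $(|i-i_*|+1)g_i^2\le L^2$. Also $s+|i-v|\le3\max(s,|i-i_*|)$ and $|i-v|\le2S$. Hence $|g_i|\le F_{s,v}(i)$, and clipping leaves these coordinates unchanged. The vector $t^0=([g_i]_{F_{s,v}(i)})_i$ therefore satisfies

$$\sum_ig_it_i^0\ge|t^0|^2>4K.$$

Let $t$ be a net point within $1/L$ of $t^0$. Since $\sum g_i^2\le L^2$,

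$$\frac{\sum_ig_it_i}{|t|}\ge\frac{|t^0|^2-1}{|t^0|+1}>2\sqrt K-1.$$

By (A.3), $\langle r,t\rangle/|t|$ exceeds $\sqrt K$ with probability at least $1-L^{-3}$. This proves the claim.

Finally we pass from empirical energy to $q$. Given the first batch, cut the line into consecutive intervals with $n\int g^2q=10K$, together with a last one of smaller mass. When $n\|g\|_q^2\le L^2$ there are at most $L^2$ full intervals. Since $g^2\le4A^2$, Chernoff's bound shows that each has empirical energy above $4K$ except with probability $e^{-cK}$. This is at most $L^{-4}$ if $C_*$ is large.

Outside these exceptional events, an interval of empirical energy at most $4K$ contains no full interval, so it has $n\int g^2q\le20K$. Adding over at most $2m$ intervals gives (A.5). ∎

### A.4 Proof of Theorem 4.1

*Reduction to testing.* Let $\mathrm P_0$ be the law of the data when $f=0$. For any sequential design, the likelihood ratio of a regression function $\phi$ is

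$$\Lambda_\phi=\exp\sum_{t\le T}\{\phi(x_t)y_t-\phi(x_t)^2/2\}.$$

Consider a prior on finitely many bumps of height at most $h_*$, each with $\|\phi\|_q^2\ge\rho$. Let $\bar\Lambda$ be the prior mean of $\Lambda_\phi$. The two error probabilities of the test $\|\hat f\|_q^2\ge\rho/4$ sum to at least $\mathrm E_0\min(1,\bar\Lambda)$. Either error entails a loss of at least $\rho/8$. Hence the maximal risk is at least

$$\frac\rho{16}\,\mathrm E_0\min(1,\bar\Lambda).\tag{A.6}$$

By Pinsker's inequality, replacing a bump by a member of $\mathcal F$ within $\eta$ changes the law of the data by at most $\eta\sqrt T/2$ in total variation. All bounds below depend only on the slabs and the heights. By (B) we may therefore let $\eta\to0$ and treat the bumps as members of $\mathcal F$.

*Part* (i). Put $J=\lfloor\frac12\log_2T\rfloor$, $K=\frac14\log J$ and $h_j^2=K2^j/T$ for $1\le j\le J$. The heights tend to 0. For each dyadic interval of length $2^{-j}$ fix a bump of height $h_j$ on the slab over it in the first coordinate. For $z\in[0,1)$ let $I_j(z)$ be the interval that contains $z$, and let $\phi_{j,z}$ be its bump. Take $j$ and $z$ independent and uniform. We may use $\rho=K/(12T)$.

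Let $\sigma_z$ be the largest $t\le T$ such that, for every $j$, at most $2T2^{-j}$ of the first $t$ inputs have their first coordinate in $I_j(z)$. The event $\{t\le\sigma_z\}$ is known before $y_t$ is observed. Let $\Lambda_j^z$ be the likelihood ratio of $\phi_{j,z}$ computed from the observations up to $\sigma_z$. Then $\mathrm E_0\Lambda_j^z=1$.

The product $\Lambda_j^z\Lambda_l^z$ is the stopped likelihood ratio of $\phi_{j,z}+\phi_{l,z}$ multiplied by the exponential of

$$\sum_{t\le\sigma_z}\phi_{j,z}(x_t)\phi_{l,z}(x_t)\le2Th_jh_l2^{-\max(j,l)}=2K2^{-|j-l|/2}.$$

By convexity, $\mathrm{Cov}_0(\Lambda_j^z,\Lambda_l^z)\le e^{2K}2^{-|j-l|/2}$. So $\Lambda^z=J^{-1}\sum_j\Lambda_j^z$ has mean 1 and variance at most $6e^{2K}/J=6J^{-1/2}$.

The set $\{z:\sigma_z<T\}$ is a union of dyadic intervals $I$ that receive more than $2T|I|$ inputs. The maximal ones are disjoint, so this set has length at most $1/2$. Consequently

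$$\bar\Lambda\ge\int_{\{\sigma_z=T\}}\Lambda^zdz\ge\frac12-\int_0^1|\Lambda^z-1|\,dz.$$

Thus $\mathrm E_0\min(1,\bar\Lambda)\ge\frac12-\sqrt6J^{-1/4}$, and (A.6) gives (i).

*Part* (ii). Use only the $M=2^J$ intervals of the finest level, with the uniform prior and $h^2=M\log M/(4T)$. Then $\rho=\log M/(48T)$ is admissible. Condition on the inputs. At least $M/2$ intervals receive at most $2T/M$ inputs. Their likelihood ratios are independent, with mean 1 and variance at most $\sqrt M$. So $\mathrm E_0\min(1,\bar\Lambda)\ge\frac12-M^{-1/4}$, and (A.6) gives (ii). ∎

### A.5 Proof of Theorem 4.2

The bumps will depend only on the first two coordinates, and $q$ can be taken uniform in the others. So we work in the plane. We may also rescale the coordinates.

*The configuration.* Put $J=\lfloor\frac1{10}\log_2T\rfloor$, $N=2^{2J+1}$ and $K=\kappa J$, where $\kappa>0$ is a small absolute constant. Consider the grid $\{1,\dots,N\}^2$. For $J<j\le2J$ let $\mathcal L_j$ consist of the lines

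$$ax^{(2)}-x^{(1)}=a',\qquad a,a'\in\mathbb Z,\quad2^j\le a<2^{j+1},\quad1\le a'\le2^{j-1}N.$$

Put $w_j=2^{1-j}/N$. Then $|\mathcal L_j|=2^j/w_j$, and each point of the plane lies on at most $2^j$ lines of $\mathcal L_j$. Each of these lines contains at least $N2^{-j-1}=w_jN^2/4$ grid points. There are at most $2^{6J+1}$ lines in all.

Call the grid points and the intersection points of the lines *sites*. There are at most $2^{12J+2}$ sites. Centre a slab on each line, so thin that slabs with a common point belong to concurrent lines. We can then assign to every input $x$ a site $\omega(x)$ that lies on all the lines whose slabs contain $x$.

Let $q$ be uniform on equal small discs around the grid points. We take the discs so small that each lies in the middle third of the slab of every line through its centre. For $\ell\in\mathcal L_j$ let $\phi_\ell$ be a bump on its slab with height $h_j$, where

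$$h_j^2=K/(Tw_j)\le KT^{-3/5}.$$

Then $\|\phi_\ell\|_q^2\ge K/(16T)$. By (A.6) it suffices to find a $j$ for which the uniform prior on $\mathcal L_j$ has $\mathrm E_0\min(1,\bar\Lambda)\ge c$.

*Choice of the level.* Write $\omega_t=\omega(x_t)$, and let $n_t(\omega)$ be the number of times $s\le t$ with $\omega_s=\omega$. Put $\psi_j(n)=\min(1,h_j^2n)^2$. For $n\ge1$ the numbers $v_j=h_j^2n$ double with $j$, so

$$\sum_jw_j\psi_j(n)=\frac{Kn}T\sum_j\min(v_j,1/v_j)\le\frac{4Kn}T.$$

Sum over the sites, whose counts add up to $T$. It follows that some $j$ satisfies

$$w_j\,\mathrm E_0\sum_\omega\psi_j(n_T(\omega))\le4K/J=4\kappa.\tag{A.7}$$

Fix this $j$, and write $\mathcal L,w,h,\psi$ without the subscript. Since $\psi(n)\le h^2n$, we also have $w\sum_\omega\psi(n_T(\omega))\le K$ always.

*Stopped likelihood ratios.* The likelihood ratio of $\phi_\ell$ at time $t$ factorizes as

$$\Lambda_\ell(t)=\prod_{\omega\in\ell}\Lambda_{\ell,\omega}(t),$$

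where $\Lambda_{\ell,\omega}$ uses the observations assigned to $\omega$. Put $V_\ell(t)=\sum_{s\le t}\phi_\ell(x_s)^2$. Let $\sigma_\ell$ be the first time at which $V_\ell>12K$ or $\Lambda_{\ell,\omega}>e$ for some $\omega$, with $\sigma_\ell=\infty$ if there is none. Define

$$Z_\omega(t)=2^{-j}\sum_{\ell\in\mathcal L:\,\omega\in\ell}\frac{\Lambda_\ell}{\Lambda_{\ell,\omega}}(t\wedge\sigma_\ell),\qquad R=\max_{\omega,\,t\le T}|Z_\omega(t)-Z_\omega(0)|.$$

Since $Z_\omega(0)\le1$, we have $Z_\omega(t)\le1+R$.

Under $\mathrm P_0$ each ratio in the sum is a martingale. Its $r$th moment is at most $\exp\{r^2(12K+1)/2\}$, because $V_\ell(T\wedge\sigma_\ell)\le12K+1$. Two lines through $\omega$ share no other site, so at most one ratio changes at each step. The quadratic variations therefore add.

For $r\ge2$, the $L^r$ norms of the maximum of a martingale and of the square root of its quadratic variation are equivalent (Burkholder (1973)). Apply this to $Z_\omega$ and to each ratio, together with Doob's inequality and the triangle inequality in $L^{r/2}$. We obtain

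$$\Big\|\max_t|Z_\omega(t)-Z_\omega(0)|\Big\|_r\le C_r2^{-j/2}\exp\{r(12K+1)/2\}.$$

Take $r=26$ and sum over the sites. For $\kappa\le10^{-5}$ this gives

$$\mathrm E_0R^{26}\le C2^{12J-13J}e^{4056\kappa J}\le C2^{-J/2}.$$

In particular $K\,\mathrm E_0R\to0$.

*Transfer from $\mathrm P_0$ to the alternatives.* Write $\mathrm{av}$ for the average over $\ell\in\mathcal L$. Let $\Delta_t\ge0$ be a function of $x_1,y_1,\dots,y_{t-1},x_t$ that does not depend on $\ell$. Then

$$\mathrm{av}\,\mathrm E_\ell\sum_{t\le T\wedge\sigma_\ell}\Delta_t1\{\omega_t\in\ell\}\le ew\,\mathrm E_0\Big\{(1+R)\sum_{t\le T}\Delta_t\Big\}.\tag{A.8}$$

To see this, change the measure in the $t$th term with the density $\Lambda_\ell(t-1)$. On $\{t\le\sigma_\ell\}$ we have $\Lambda_{\ell,\omega_t}(t-1)\le e$. Since $1/|\mathcal L|=w2^{-j}$, the average of $\Lambda_\ell(t-1)1\{\omega_t\in\ell,\ t\le\sigma_\ell\}$ is at most $ewZ_{\omega_t}(t-1)$. This proves (A.8).

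We use (A.8) twice. With $\Delta_t=h^2$ it gives, for large $T$,

$$\mathrm{av}\,\mathrm E_\ell V_\ell(T\wedge\sigma_\ell)\le eK(1+\mathrm E_0R)\le3K.\tag{A.9}$$

With $\Delta_t=\psi(n_t(\omega_t))-\psi(n_{t-1}(\omega_t))$ and (A.7) it gives, for large $T$,

$$\mathrm{av}\,\mathrm E_\ell\sum_{\omega\in\ell}\psi(n_{T\wedge\sigma_\ell}(\omega))\le e(4\kappa+K\mathrm E_0R)\le12\kappa.\tag{A.10}$$

*The probability of stopping.* By (A.9) and Markov's inequality, the average probability of stopping because $V_\ell>12K$ is at most $1/4$.

Now fix $\ell$ and a site $\omega\in\ell$, and stop all processes at $T\wedge\sigma_\ell$. Under $\mathrm P_\ell$ we have $\log\Lambda_{\ell,\omega}=M+v/2$. Here $M$ is a martingale with conditionally normal increments, and $v$ is its accumulated conditional variance. Moreover $v\le h^2n(\omega)$.

Let $M'$ omit the increments of $M$ at the times $t$ with $v(t)>1$, a condition known before $y_t$ is observed. If $\Lambda_{\ell,\omega}$ exceeds $e$, then either the final value of $v$ exceeds 1 or $\max M'>1/2$.

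The process $M'$ can be realized as a Brownian integral observed at integer times, with quadratic variation at most $\min(1,v)$. Burkholder's inequality for continuous martingales gives

$$\mathrm E_\ell\max|M'|^4\le C\,\mathrm E_\ell\min(1,v)^2.$$

So the probability of stopping because of $\omega$ is at most $C_0\mathrm E_\ell\psi(n_{T\wedge\sigma_\ell}(\omega))$, where $C_0$ is an absolute constant. Take $\kappa\le1/(48C_0)$. Summing over $\omega$ and using (A.10), we conclude that

$$\mathrm{av}\,\mathrm P_\ell(\sigma_\ell>T)\ge1-\tfrac14-\tfrac14=\tfrac12.$$

*End of the proof.* Put $\Lambda'=\mathrm{av}\,\Lambda_\ell(T)1\{\sigma_\ell>T\}$. Then $\Lambda'\le\bar\Lambda$ and $\mathrm E_0\Lambda'\ge1/2$. Every line contains at least $wN^2/4$ grid points, so

$$\Lambda'\le\frac4{wN^2}\sum_{\omega\in\text{grid}}ewZ_\omega(T)\le4e(1+R).$$

Hence $\min(1,\bar\Lambda)\ge\Lambda'/(4e)-R$, and

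$$\mathrm E_0\min(1,\bar\Lambda)\ge\frac1{8e}-o(1).$$

Now (A.6) with $\rho=\kappa J/(16T)$ proves the theorem. ∎

## References

Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing, *IEEE Trans. Inform. Theory*, **59**, 472–481.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances, *ESAIM Probab. Stat.*, **9**, 323–375.

Buhmann, M. D. and Pinkus, A. (1999). Identifying linear combinations of ridge functions, *Adv. in Appl. Math.*, **22**, 103–118.

Burkholder, D. L. (1973). Distribution function inequalities for martingales, *Ann. Probab.*, **1**, 19–42.

Castro, R. M. and Tánczos, E. (2015). Adaptive sensing for estimation of structured sparse signals, *IEEE Trans. Inform. Theory*, **61**, 2060–2080.

Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning, *Advances in Neural Information Processing Systems*, **18**.

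Chaudhuri, K., Kakade, S., Netrapalli, P. and Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation, arXiv:1506.02348.

Chen, S., Klivans, A. R. and Meka, R. (2021). Efficiently learning any one hidden layer ReLU network from queries, arXiv:2111.04727.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses, *Ann. Statist.*, **29**, 124–152.

Fukumizu, K. (1996). Active learning in multilayer perceptrons, *Advances in Neural Information Processing Systems*, **8**, 295–301.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks, *Ann. Statist.*, **31**, 833–851.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals, *Ann. Statist.*, **48**, 629–654.

Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: Adaptive sampling for sparse detection and estimation, *IEEE Trans. Inform. Theory*, **57**, 6222–6235.

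Kanamori, T. (2002). Statistical asymptotic theory of active learning, *Ann. Inst. Statist. Math.*, **54**, 459–475.

Lan, Y., Banerjee, M. and Michailidis, G. (2009). Change-point estimation under adaptive sampling, *Ann. Statist.*, **37**, 1752–1791.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Wang, G. and Dughmi, S. (2026). On the sample complexity of active learning with membership queries, arXiv:2609.27241.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, Cambridge.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.*, **9**, 1051–1094.
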